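# A short proof of the convergence order of the Partially Updated Switching-Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Partially Updated Switching-Method solves $n$ nonlinear equations by coordinate search and secant steps, renewing $k$ columns of a difference matrix at a time. A short, self-contained proof of its main convergence theorem is given. If the iterates converge to a zero near which the Jacobian is Lipschitz continuous and invertible, then all late steps are undamped secant steps. Moreover, the R-order is at least the positive root of $t^m=t^{m-1}+1$, where $m=\lceil n/k\rceil$. Both facts come from one estimate of the residual. The residuals are also shown to tend to zero when the initial level set is compact and the mapping is $C^1$ near it, with invertible Jacobian. The original paper further states that the iterates always converge under its assumptions. An example with $n=2$, $k=1$ disproves this, and a corrected statement is proved.

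*Keywords:* Nonlinear systems; Secant method; Coordinate search; R-order; Counterexample

*AMS classification:* 65H10

## 1. Introduction

Suppose that a solution of the system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$

is sought from a poor initial guess, and that the Jacobian $J$ of $F$ is not available. One strategy is to take secant steps when they reduce the residual $\|F\|$, and to search along the coordinate axes otherwise. Polak [9] combined such a search with the renewal of one column of a difference matrix at a time. Mukai [5] introduced a secant method renewing $k$ columns. Bellavia, Gasparo and Macconi proposed the Switching-Method [1], which renews all $n$ columns, and then the Partially Updated Switching-Method, or PUS-Method [2], for any $1\le k\le n$. A related hybrid for semismooth equations is studied in [8].

The main result of [2], given in its Theorems 3.3 and 3.4, concerns convergent sequences of iterates for a $C^2$ mapping with invertible Jacobian. It says that undamped secant steps are eventually taken, and that the R-order is at least the positive root of $t^m=t^{m-1}+1$, with $m=\lceil n/k\rceil$. The proof in [2], the only one we know, has three parts. The acceptance of the undamped step is referred to an argument in [1]. A separate inequality involving the last $m$ errors is then derived. Finally, the order is obtained from [6, 9.2.9].

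In this paper the result is proved from one estimate of the residuals $r_i=\|F(x^{(i)})\|$. This has two advantages. The acceptance test is itself a condition on the residual, so the same estimate gives both acceptance and order. Also, the residuals decrease, so only the oldest of the last $m$ matters. We obtain

$$r_{i+1}\le K\,r_i\,r_{i-m+1},$$

and a one-line induction gives the order. No result of [1], [2] or [6] is used, and the hypotheses are local and weaker than those of [2].

The individual tools are classical. Measuring a Newton-like step by its residual is familiar from inexact Newton methods [3]. Taking logarithms in a product inequality is the usual treatment of the scalar secant method [6, 7]. Our global results use the lattice argument of direct search [10] and Ostrowski's argument for sequences whose steps tend to zero [7].

One statement of [2] cannot be recovered. Its Theorem 3.2, given there without proof, asserts that the iterates always converge under the assumptions of that paper. Section 4 shows that this is false for $n=2$, $k=1$. For a compact level set on which the Jacobian is invertible, we prove instead that the residuals tend to zero. The iterates then converge if the level set contains only one zero, if the inverse secant matrices are bounded, or if $k=n$.

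## 2. The PUS-Method

We use the Euclidean norm and the induced matrix norm, and write $e_1,\dots,e_n$ for the coordinate vectors. Fix $1\le k\le n$, $m=\lceil n/k\rceil$, $\theta\in(0,1)$ and $\lambda_{\min}\in(0,1]$. The starting data are a point $x^{(0)}$, a steplength $\varepsilon^{(0)}>0$ and an arbitrary matrix $H$.

Iteration $i$ begins with $x=x^{(i)}$, $\varepsilon=\varepsilon^{(i)}$ and the current $H$. It uses sets $T_1,\dots,T_m$, each of $k$ indices, which cover $\{1,\dots,n\}$. The following *trial* is made with $T=T_1,\dots,T_m$ in turn, until a step is taken.

1. For $j\in T$, overwrite column $j$ of $H$ with $[F(x+he_j)-F(x)]/h$. Here $h=\pm\varepsilon$, with the sign giving the smaller $\|F(x+he_j)\|$.

2. If $H$ is invertible, put $s=-H^{-1}F(x)$ and test
$$\|F(x+\lambda s)\|^2\le\theta\|F(x)\|^2, \tag{2}$$
first for $\lambda=1$ and then, by bisection, for smaller $\lambda\ge\lambda_{\min}$. If a value passes, take the *$k$UC step*
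$$x^{(i+1)}=x+\lambda s,\qquad \varepsilon^{(i+1)}=\min\{\varepsilon,\ \|x^{(i+1)}-x\|,\ \|F(x^{(i+1)})\|\}.$$

3. Otherwise, if the best of the points $x\pm\varepsilon e_j$, $j\in T$, has a smaller residual than $x$, take it as $x^{(i+1)}$ and put $\varepsilon^{(i+1)}=\varepsilon$. This is a *$k$CD step*.

If all $m$ trials fail, $\varepsilon$ is halved and the trials are repeated. The matrix at the end of the iteration is denoted by $H^{(i)}$. As in [2], the sets may vary with $i$, but every column must be overwritten at least once in any $m$ consecutive iterations. Omitting items 1 and 2 gives the direct search called the $k$CD-Method.

The method stops if it reaches a zero, so we assume throughout that $r_i=\|F(x^{(i)})\|>0$. By construction, $r_i$ decreases strictly and the steplength never increases. Further,

$$\varepsilon^{(i+1)}\le\|x^{(i+1)}-x^{(i)}\|\quad\text{after every step}, \tag{3}$$

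$$\varepsilon^{(i+1)}\le r_{i+1}\le\sqrt\theta\,r_i\quad\text{after a $k$UC step}. \tag{4}$$

## 3. Convergence results

The two global results are stated under the following assumptions:

(i) The set $C=\{x:\|F(x)\|\le r_0\}$ is compact, and $F$ is $C^1$ on an open set containing $C$.

(ii) $J(x)$ is invertible for $x\in C$.

In [2] the set $C$ is only said to be bounded. Its closedness is automatic for continuous $F$, and it cannot be dropped: if $F(x)=x$ on $(1,3)$, $F(x)=4$ elsewhere and $x^{(0)}=2$, there is no zero. The convex domain and the second derivatives assumed in [2] are not needed here.

**Theorem 3.1.** *Under (i) and (ii), every iteration of the PUS-Method or the $k$CD-Method terminates, $r_i\to0$ and $\varepsilon^{(i)}\to0$.*

**Proof.** Let $f=\frac12\|F\|^2$, and suppose first that the steplength is halved infinitely often. It then tends to zero. At each halving, $f(x\pm\varepsilon e_j)\ge f(x)$ for all $j$. For small $\varepsilon$, the function $f$ is differentiable along the segment joining $x\pm\varepsilon e_j$ and has an interior minimum there. Thus $\partial_jf$ vanishes within distance $\varepsilon$ of $x$.

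Any accumulation point $y\in C$ of the points of halving therefore satisfies $J(y)^{\mathrm T}F(y)=\nabla f(y)=0$, so $F(y)=0$. This rules out an endless iteration at a point with $r_i>0$. Since the residuals decrease, it also gives $r_i\to0$.

If there are infinitely many $k$UC steps, both limits follow from (4). In the remaining case, the iterates eventually lie on a fixed lattice $x+\varepsilon\mathbb Z^n$. This is impossible, because they are distinct and bounded. □

**Theorem 3.2.** *Under (i) and (ii), the iterates converge to a zero of $F$ in each of the following cases:*

(a) *$C$ contains only one zero;*

(b) *$\|[H^{(i)}]^{-1}\|\le\beta$ at all $k$UC steps, for some constant $\beta$;*

(c) *$k=n$.*

*In particular, the $k$CD-Method converges to a zero.*

**Proof.** By (ii) the zeros in $C$ are isolated, so they form a finite set $X$. Theorem 3.1 and compactness give $\operatorname{dist}(x^{(i)},X)\to0$, which settles (a).

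In case (b), $\|x^{(i+1)}-x^{(i)}\|\le\varepsilon^{(i)}+\beta r_i\to0$. The iterates therefore eventually stay near a single point of $X$, and converge to it. For the $k$CD-Method, (b) holds vacuously.

In case (c), every column of $H^{(i)}$ is a difference quotient at $x^{(i)}$ with increment at most $\varepsilon^{(i)}$. Uniform continuity of $J$ near $C$ gives $H^{(i)}-J(x^{(i)})\to0$. Since $J^{-1}$ is bounded on $C$, (b) holds. □

We turn to the main result, whose proof is independent of the two preceding theorems. Call a zero $x^*$ *regular* if $F$ is $C^1$ near $x^*$, the matrix $A=J(x^*)$ is invertible, and $\|J(x)-A\|\le L\|x-x^*\|$ near $x^*$ for some $L$. Under the assumptions of [2] every zero is regular. By Theorem 3.1, with $C$ compact, the limit of any convergent sequence of iterates is then a regular zero.

Integrating $J-A$ along a segment gives, for all small $\delta$,

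$$\|F(y)-F(z)-A(y-z)\|\le L\delta\|y-z\|\qquad\text{if }\ \|y-x^*\|,\ \|z-x^*\|\le\delta. \tag{5}$$

Below, $i$ is sufficiently large, and the constants in $O(\cdot)$ do not depend on $i$.

**Theorem 3.3.** *Let the iterates of the PUS-Method converge to a regular zero $x^*$. Then $H^{(i)}\to J(x^*)$, and for all large $i$ the first trial of iteration $i$ gives the undamped step*

$$x^{(i+1)}=x^{(i)}-[H^{(i)}]^{-1}F(x^{(i)}).$$

**Proof.** Let $H$ be the matrix in the first trial of iteration $i$. Each column of $H$ is a difference quotient of $F$ between two points. Let $\delta_i$ be the largest distance from $x^*$ of all these points, one of which is $x^{(i)}$. Each of them lies within $\varepsilon^{(l)}$ of some $x^{(l)}$ with $i-m\le l\le i$. Since $\varepsilon^{(l)}\to0$ by (3), we have $\delta_i\to0$.

Applying (5) to each column, and then to the pair $x^{(i)},x^*$, gives

$$H=A+O(\delta_i),\qquad F(x^{(i)})=A(x^{(i)}-x^*)+O(\delta_i\|x^{(i)}-x^*\|).$$

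As $A$ is invertible and $\delta_i\to0$, it follows that $H$ is invertible and

$$\|H^{-1}\|=O(1),\qquad \|x^{(i)}-x^*\|=O(r_i),\qquad r_i=O(\delta_i). \tag{6}$$

Thus $s=-H^{-1}F(x^{(i)})$ is $O(r_i)$, and both $x^{(i)}$ and $x^{(i)}+s$ lie within $O(\delta_i)$ of $x^*$. Using (5) once more,

$$F(x^{(i)}+s)=\big[F(x^{(i)}+s)-F(x^{(i)})-As\big]+(A-H)s=O(\delta_ir_i). \tag{7}$$

Since $\delta_i\to0$, test (2) is passed with $\lambda=1$. The iteration ends at this trial, with $H^{(i)}=H$. □

Let $\tau>1$ be the positive root of $t^m=t^{m-1}+1$, denoted by $\tau_{m-1}$ in [2]. The R-order of a method at $x^*$ is defined through those of its sequences that converge to $x^*$ [6, Section 9.2]. It is at least $\tau$ if each of them satisfies $\|x^{(i)}-x^*\|^{1/p^i}\to0$ for all $1<p<\tau$.

**Theorem 3.4.** *Let the iterates of the PUS-Method converge to a regular zero $x^*$. Then $\|x^{(i)}-x^*\|=O(\exp(-\alpha\tau^i))$ for some $\alpha>0$. Hence the R-order of the method at $x^*$ is at least $\tau$.*

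**Proof.** By Theorem 3.3, the matrix of the first trial is $H^{(i)}$, so its columns date from iterations $l$ with $i-m<l\le i$. Each such $x^{(l)}$ was produced by a $k$UC step. By (4), (6) and the decrease of the residuals,

$$\delta_i\le\max_{i-m<l\le i}\big(\|x^{(l)}-x^*\|+\varepsilon^{(l)}\big)=O(r_{i-m+1}).$$

Therefore (7) reads $r_{i+1}\le Kr_ir_{i-m+1}$ for some $K>0$. For $u_i=-\log(Kr_i)$ this means

$$u_{i+1}\ge u_i+u_{i-m+1}.$$

Choose $N$ so that this inequality and $u_i>0$ hold for $i\ge N$. Then choose $\alpha>0$ so that $u_i\ge\alpha\tau^i$ for $N\le i<N+m$. The same bound follows for all $i\ge N$ by induction, because $\tau^i+\tau^{i-m+1}=\tau^{i+1}$. Hence $r_i\le K^{-1}\exp(-\alpha\tau^i)$, and (6) completes the proof. □

This establishes Theorems 3.3 and 3.4 of [2] for every $k$ and every admissible choice of trial sets. It also shows that, under (i) and (ii) and with regular zeros, condition (b) of Theorem 3.2 is necessary as well as sufficient for convergence. The condition can be enforced by rejecting secant steps whose inverse matrix exceeds a fixed bound. To our recollection, such a test is part of Polak's algorithm [9]. The PUS-Method does not contain it.

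## 4. An example of nonconvergence

When $k<n$, different columns of $H$ may be computed near different zeros. The matrix can then be almost singular, and a small residual can produce a long step. We show that this can continue forever. Like the examples for other methods in [4], the construction fits a mapping to a prescribed sequence. It is not needed for any proof in Section 3.

**Theorem 4.1.** *Let $n=2$, $k=1$ and $\frac14\le\theta<1$. There are a $C^\infty$ mapping $F:\mathbb R^2\to\mathbb R^2$ with everywhere invertible Jacobian, starting data and admissible trial sets with the following properties. The set $C$ is compact and contains finitely many zeros, the iterates of the PUS-Method have two accumulation points, and $r_{i+1}/r_i\to\frac12$.*

**Proof.** Put $a=(-1,-1)$, $b=(1,1)$, $Q=\operatorname{diag}(1,-1)$ and

$$P(p_1,p_2)=\Big(p_1,\ p_2-\frac{p_1p_2}{6}-\frac{p_2^2}{4}\Big),$$

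$$F_a(x)=P(1+x_1,\,1+x_2),\qquad F_b(x)=Q\,P(1-x_2,\,1-x_1).$$

Then $F_a(a)=F_b(b)=0$. The Jacobian of $F_a$ at $a$ is the identity, and that of $F_b$ at $b$ is the rotation through $\pi/2$.

*The mapping.* We construct $F$ equal to $F_a$ near $a$ and to $F_b$ near $b$. Identify $\mathbb R^2$ with $\mathbb C$, write $\iota=\sqrt{-1}$, and set

$$w(x)=x_1-x_2+4\iota\arctan\frac{x_1+x_2}{2},\qquad G_0(x)=-\frac{1+e^{w(x)}}{1+\iota}.$$

The map $w$ is a diffeomorphism onto the strip $|\operatorname{Im}w|<2\pi$, so $G_0$ has an everywhere invertible Jacobian. At $a$ and $b$ we have $e^w=-1$ and $dw=(1+\iota)(dx_1+\iota\,dx_2)$. Thus $G_0$ vanishes at both points, with the identity as Jacobian. If $|G_0|\le\frac14$, then $|1+e^w|\le\frac12$, which forces $|\operatorname{Re}w|\le\log2$ and $|\operatorname{Im}w|\le3\pi/2$. Hence $\{|G_0|\le\frac14\}$ is bounded.

Let $\chi$ be a smooth real function equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. The map

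$$\Phi(x)=b+(x-b)\exp\big(\tfrac{\pi}{2}\iota\,\chi(|x-b|)\big)$$

rotates each circle about $b$ and is a diffeomorphism of the plane. It is the identity for $|x-b|\ge1$, and the rotation through $\pi/2$ near $b$. So $G=G_0\circ\Phi$ has an everywhere invertible Jacobian, and agrees to first order with $F_a$ at $a$ and with $F_b$ at $b$. For small $\eta>0$ define

$$F=G+\chi(|x-a|/\eta)\,(F_a-G)+\chi(|x-b|/\eta)\,(F_b-G).$$

On the discs of radius $\eta$ about $a$ and $b$, the respective differences $F_a-G$ and $F_b-G$ are $O(\eta^2)$, with derivatives $O(\eta)$. The cutoffs have derivatives $O(1/\eta)$. The Jacobians of $F$ and $G$ therefore differ by $O(\eta)$ on these discs, and coincide elsewhere.

Fix $\eta$ so small that the Jacobian of $F$ is invertible everywhere. Since $F=G_0$ outside a bounded set, $\{\|F\|\le\frac14\}$ is compact. Its zeros are isolated, hence finite in number. Finally, $F=F_a$ and $F=F_b$ on the discs of radius $\eta/2$ about $a$ and $b$, respectively.

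*The iterates.* Let $t_i=2^{-i}t_0$. We claim that the method generates

$$x^{(i)}=\begin{cases}a+t_i(1,-1),& i\text{ even},\\ b+t_i(1,-1),& i\text{ odd}.\end{cases}$$

Take $t_0>0$ and $\varepsilon^{(0)}>0$ so small that $\sqrt2\,t_0+\varepsilon^{(0)}<\eta/2$ and $r_0\le\frac14$. Then $C$ is compact, and the points used for difference quotients lie in the discs where $F$ equals $F_a$ or $F_b$. Use $(T_1,T_2)=(\{1\},\{2\})$ for even $i$ and the reverse order for odd $i$. Let the starting matrix have second column $(-1,t_0/3)^{\mathrm T}$.

The map $F_a$ is affine in $x_1$, and $F_b$ is affine in $x_2$. Whatever the increment $h$, the column renewed at $x^{(i)}$ is therefore $(1,t_i/6)^{\mathrm T}$ for even $i$ and $(-1,t_i/6)^{\mathrm T}$ for odd $i$. Write $t=t_i$, and let $d$ be the claimed step $x^{(i+1)}-x^{(i)}$. Inductively, the first trial has the following data. For even $i$,

$$H=\begin{pmatrix}1&-1\\ t/6&t/3\end{pmatrix},\qquad d=\begin{pmatrix}2-t/2\\ 2+t/2\end{pmatrix},\qquad F(x^{(i)})=\begin{pmatrix}t\\ -t-t^2/12\end{pmatrix}.$$

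For odd $i$,

$$H=\begin{pmatrix}1&-1\\ t/3&t/6\end{pmatrix},\qquad d=\begin{pmatrix}-2-t/2\\ -2+t/2\end{pmatrix},\qquad F(x^{(i)})=\begin{pmatrix}t\\ t+t^2/12\end{pmatrix}.$$

In both cases $\det H=t/2\ne0$ and $Hd=-F(x^{(i)})$, so $d$ is the undamped secant step. Moreover,

$$\frac{r_{i+1}^2}{r_i^2}=\frac14\cdot\frac{1+(1+t/24)^2}{1+(1+t/12)^2}<\frac14\le\theta.$$

The step is accepted, which proves the claim. The even iterates tend to $a$, the odd ones tend to $b$, and $r_{i+1}/r_i\to\frac12$. □

The example satisfies all four assumptions of [2], with $\mathbb R^2$ as the convex domain. Its starting matrix is specially chosen, as [2] permits, and the range of $\theta$ includes the value $0.975$ used there. Thus Theorem 3.2 of [2] needs an additional hypothesis, and convergence of the iterates cannot be omitted from the hypotheses of Theorem 3.4.
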